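# A Query-Optimal Time–Approximation Trade-Off for Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a highest-scoring Bayesian network on $n$ vertices is NP-hard. For non-negative local scores and unrestricted parent sets, Kundu, Parviainen and Saurabh obtain any fixed approximation ratio $\rho\in(0,1)$ in time $O^*(2^{\rho n})$, apart from reading the input. First, we give a randomised algorithm that lowers the base $2^\rho$ to
$$\beta(\rho)=1+\rho(1-\rho)^{(1-\rho)/\rho}$$
on inputs of subexponential size. This is an improvement for every $\rho$. For ratio $1/2$, the base drops from $\sqrt2$ to $5/4$. An exponential saving remains on inputs of size $2^{\gamma n}$ for every $\gamma<\rho$. Second, we show that an algorithm that accesses the scores through best-parent-set queries needs $\Omega(\beta(\rho)^n)$ queries. Our algorithm works in this model, so the two results determine its optimal base for every ratio.

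**Keywords:** Bayesian Network Structure Learning, Exponential-Time Approximation, Multiplicative Weights, Query Complexity.

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG) on the variables. In score-based structure learning, each vertex receives a local score that depends on its parent set, and one seeks a DAG with the largest sum of local scores. The problem is NP-hard (Chickering, 1996). Dynamic programming over vertex subsets solves it in time $O^*(2^n)$ (Silander and Myllymäki, 2006), and it is natural to ask how much time can be saved by settling for a fraction of the optimum.

Ziegler (2008) achieves ratio $1/m$ in polynomial time when parent sets have at most $m$ vertices, and Harviainen et al. (2026) give related results for polytrees. For unrestricted parent sets, the best trade-off we know of is Theorem 5 of Kundu et al. (2024). It gives a fixed ratio $\rho=\ell/k$ deterministically in time $O^*(|I|+2^{\rho n})$, where $|I|$ is the input size. Their algorithm puts $\rho n$ vertices last and orders them optimally by the method of Parviainen and Koivisto (2013).

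Other ordering problems have been studied in a similar spirit. Bentert et al. (2025) give exponential-time approximations for Feedback Arc Set and several width measures. Following the recent refutations of the Exponential Time Hypothesis, Tan (2026) solves Pathwidth, Bandwidth and related problems in subexponential time. That framework concerns precedence constraints and constraints on a constant number of elements, whereas a local score may depend on all the vertices.

Our first contribution is a better trade-off. Write
$$\beta=\beta(\rho)=1+\rho(1-\rho)^{(1-\rho)/\rho},\qquad c=c(\rho)=\log_2\beta(\rho).$$
We give a randomised $\rho$-approximation with running time $L^{1-c}\beta^{n+o(n)}$, where $L$ is the largest number of parent sets listed for one vertex (Theorem 10). The in-degree is unrestricted. For inputs of size $2^{o(n)}$ the time is $\beta^{n+o(n)}$, and $\beta<2^\rho$ for every $\rho\in(0,1)$. As Table 1 shows, the time previously spent on ratio $1/3$ now suffices for ratio $1/2$. We also obtain an exponential saving whenever $L\le 2^{\gamma n}$ for a constant $\gamma<\rho$ (Corollary 11). For $L\ge2^{\rho n}$, the earlier bound is already the input size up to polynomial factors.

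| Ratio $\rho$ | 1/10 | 1/3 | 1/2 | 2/3 | 9/10 | 99/100 |
|---|---|---|---|---|---|---|
| Kundu et al. (2024): $2^\rho$ | 1.072 | 1.260 | 1.414 | 1.587 | 1.866 | 1.986 |
| This paper: $\beta(\rho)$ | 1.039 | 1.148 | 1.250 | 1.385 | 1.697 | 1.945 |

*Table 1: Bases of the running times on inputs of size $2^{o(n)}$, to three decimals.*

Our second contribution is a matching lower bound. The exact dynamic program, the algorithm of Kundu et al. and our algorithm all use the scores only to find a best parent set that avoids given vertices. We show that ratio $\rho$ requires $\Omega(\beta^n)$ such queries (Theorem 12). This bound needs no complexity assumption. It does not exclude faster algorithms that exploit short explicit lists or small parent sets.

The base $\beta$ has appeared before. Esmer et al. (2022, Theorem 5.1) show that it is the optimal base for approximating monotone subset minimisation problems within a factor $1/\rho$, given a membership oracle. Our lower bound is a hidden-set argument in the same spirit. The difficulty lies in the upper bound. In a subset problem one lucky guess is enough, but an ordering is a chain of nested sets that must all be good simultaneously. We describe a random chain by a linear program of exponential size and apply the multiplicative weights method (see Arora et al., 2012) with sampled gradients. The samples are arranged so that any one weight can be computed exactly from only $\beta^{n+o(n)}$ others.

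Several ingredients have precedents. Products of set families over blocks of vertices are used in space–time trade-offs for permutation problems (Koivisto and Parviainen, 2010; Ameli et al., 2026; Dallant and Kozma, 2026). Rust (1997) uses a sampled dynamic program that can be evaluated at states outside the sample. The number $c$ is the capacity of the Z-channel (see Golomb, 1980), and our sampling lemma is a truncation argument of the kind used in channel resolvability (Han and Verdú, 1993) and importance sampling (Chatterjee and Diaconis, 2018).

As in earlier work, we assume non-negative scores. Arbitrary scores can be handled by subtracting the score of the empty parent set at each vertex and discarding the parent sets that become negative. The returned DAG then achieves at least a fraction $\rho$ of the best possible improvement over the empty graph.

## 2. Preliminaries

### 2.1. Notation

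Throughout, $V$ is a set of $n$ vertices and $\rho\in(0,1)$ is a fixed rational number. Hidden constants may depend on $\rho$, and $O^*$ hides factors polynomial in $n$. We assume that $n$ is sufficiently large, since smaller instances can be solved exactly. The parent set of $v$ in a DAG $D$ is $Pa_v^D$. The binary entropy function is $H(r)=-r\log_2r-(1-r)\log_2(1-r)$.

We use two standard inequalities for a sum $Z$ of $m$ independent random variables (see Boucheron et al., 2013).

- *Hoeffding.* If each summand lies in $[-A,A]$, then $\Pr[Z-\mathbb EZ\ge u]\le\exp(-u^2/(2mA^2))$.
- *Bernstein.* If each summand is within $A$ of its mean and has variance at most $s^2$, then $\Pr[|Z-\mathbb EZ|\ge mu]\le2\exp(-mu^2/(2s^2+2Au/3))$.

### 2.2. Bayesian Network Structure Learning (BNSL)

> BNSL
> **Input:** Local scores $f_v:2^{V\setminus\{v\}}\to\mathbb R_{\ge0}$ for all $v\in V$.
> **Question:** Find a DAG $D$ on $V$ that maximises $f(D)=\sum_{v}f_v(Pa_v^D)$.

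We denote the maximum by $\mathrm{OPT}$. For $v\in V$ and $S\subseteq V$, let
$$h_v(S)=\max\{f_v(P):P\subseteq V\setminus(S\cup\{v\})\}.$$
This value cannot increase when $S$ grows.

**Input representation.** We consider two models. In the *query model*, a query $(v,S)$ returns $h_v(S)$ and a parent set attaining it. In the *list model*, which is the one used by Kundu et al. (2024), each vertex has a list of at most $L\le2^n$ parent sets with their scores. The list includes the empty set, and unlisted sets have score zero. A query can then be answered by scanning one list.

We count arithmetic operations and random choices with rational probabilities as single steps. For integer scores, all numbers in our algorithm are rationals of length polynomial in $n$ and in the length of a score.

**Sequences.** We build a topological order from its end. For a sequence $\pi=(u_1,\dots,u_j)$ of distinct vertices, define
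$$h(\pi)=\sum_{i=1}^jh_{u_i}(\{u_1,\dots,u_{i-1}\}).$$

**Lemma 1** *From a sequence $\pi$ one can construct, with at most $n$ queries, a DAG of score at least $h(\pi)$. Some permutation $\pi$ of $V$ has $h(\pi)=\mathrm{OPT}$.*

**Proof** Give each $u_i$ a parent set attaining $h_{u_i}(\{u_1,\dots,u_{i-1}\})$, and give the other vertices no parents. Listing the other vertices first and then $u_j,\dots,u_1$ yields a topological order. The score is at least $h(\pi)$ by non-negativity. In particular, $h(\pi)\le\mathrm{OPT}$ always holds. If $\pi$ is the reverse of a topological order of an optimal DAG, then $h(\pi)\ge\mathrm{OPT}$. ∎

Let $M=\max_vh_v(\emptyset)$. If $M=0$, every DAG is optimal. Otherwise we divide all scores by $M$. From now on, $0\le h_v(S)\le1$ and $\mathrm{OPT}\ge1$.

### 2.3. The Base $\beta$

Put $p=1-1/\beta$. Note that $0<p<\beta-1<\rho$.

**Lemma 2** *The following hold.*

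1. $\ln\frac1{1-p}=\rho\ln\frac\rho p+(1-\rho)\ln\frac{1-\rho}{1-p}=\ln\beta$.
2. $H(p)-\frac p\rho H(\rho)=c$.
3. $c<\rho$.

**Proof** We have $1-p=1/\beta$, $p=(\beta-1)/\beta$ and $\log_2(\beta-1)=-H(\rho)/\rho$. Hence, for every $r$,
$$-r\log_2p-(1-r)\log_2(1-p)=c+rH(\rho)/\rho.$$
The choices $r=0$ and $r=\rho$ give the first claim, and $r=p$ gives the second.

For the third, let $\alpha=p/\rho\in(0,1)$ and $\psi(r)=H(\alpha r)-\alpha H(r)$. On $(0,1)$,
$$\psi''(r)\ln2=\frac{\alpha}{r(1-r)}-\frac{\alpha}{r(1-\alpha r)}>0.$$
As $\psi(0)=0$ and $\psi(1)=H(\alpha)\le1$, strict convexity gives $c=\psi(\rho)<\rho$. ∎

## 3. A Faster Approximation Algorithm for BNSL

Take an optimal permutation and keep each vertex independently with probability $\sigma$. The remaining sequence has expected value at least $\sigma\cdot\mathrm{OPT}$, because deleting a vertex cannot hurt the others. We look for a random sequence that is almost as good. The search is restricted to steps that have the same kind of randomness inside one small block of vertices. This allows us to evaluate all steps from a common small sample.

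Set $\sigma=\rho+1/n$ and $b=\lceil n^{2/3}\rceil$. Partition $V$ into $K=\lceil n/b\rceil$ *blocks* $V_1,\dots,V_K$ of size at most $b$. For $T\subseteq V$, let $\mu_T$ be the distribution of a random subset of $T$ that contains each element independently with probability $\sigma$. We write $\lambda=n^{2/3}\sqrt{\log n}$, so that both $b$ and $K\sqrt{b\log n}$ are $O(\lambda)$.

### 3.1. Moves and Flows

A *state* is a pair $(i,S)$ with $0\le i\le n$ and $S\subseteq V$. It lies in *layer* $i$, and it is *inner* if $1\le i\le n-1$. The initial state is $z_0=(0,\emptyset)$.

A *move of block* $V_a$ is a tuple $e=(i,v,T,R)$ with
$$1\le i\le n,\qquad v\in V_a,\qquad T\subseteq V_a\setminus\{v\},\qquad R\subseteq V\setminus V_a,$$
where we require $T=R=\emptyset$ if $i=1$. The set $\mathcal E$ of all moves has size at most $n^22^n$.

A move produces a random transition between two states. Draw $X\sim\mu_T$ and put $S=R\cup X$. The transition starts at $(i-1,S)$. Independently of $X$,

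- with probability $\sigma$ it ends at $(i,S\cup\{v\})$ and has *gain* $h_v(S)$;
- otherwise it ends at $(i,S)$ and has gain $0$.

The gain is determined by the two states $z,z'$ of the transition, so we denote it by $\operatorname{gain}(z,z')$.

A vector $x\in\mathbb R_{\ge0}^{\mathcal E}$ defines the flow
$$F_x(z,z')=\sum_{e\in\mathcal E}x_e\Pr[e\text{ produces }(z,z')].$$
Let $\operatorname{out}_x(z)=\sum_{z'}F_x(z,z')$ and $\operatorname{in}_x(z)=\sum_{z'}F_x(z',z)$. The total gain, the imbalance and the penalised gain of $x$ are
$$\Gamma(x)=\sum_{z,z'}F_x(z,z')\operatorname{gain}(z,z'),\qquad
\Delta(x)=\sum_{z\text{ inner}}|\operatorname{in}_x(z)-\operatorname{out}_x(z)|,$$
$$\Phi(x)=\Gamma(x)-2n\Delta(x).$$

**Lemma 3** *There is a probability distribution $x^*$ on $\mathcal E$ with $\Delta(x^*)=0$ and $\Gamma(x^*)\ge\sigma\cdot\mathrm{OPT}/n$.*

**Proof** Let $(v_1,\dots,v_n)$ be a permutation of value $\mathrm{OPT}$, and let $U_i=\{v_1,\dots,v_i\}$. Choose $i\in\{1,\dots,n\}$ uniformly, let $V_a$ be the block of $v_i$, and draw $R\sim\mu_{U_{i-1}\setminus V_a}$. Let $x^*$ be the distribution of the move $(i,v_i,U_{i-1}\cap V_a,R)$.

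Given $i$, the set at the start of the resulting transition has distribution $\mu_{U_{i-1}}$, and the set at its end has distribution $\mu_{U_i}$. Thus the inflow and the outflow of an inner state $(i,S)$ both equal $\mu_{U_i}(S)/n$. The starting set is always contained in $U_{i-1}$, so the expected gain given $i$ is at least $\sigma h_{v_i}(U_{i-1})$. Averaging over $i$ completes the proof. ∎

Conversely, a nearly balanced flow can be turned into a sequence. Suppose that all entries of $x$ are positive. The *$x$-walk* starts at $z_0$ and makes $n$ steps, going from $z$ to $z'$ with probability
$$\kappa(z,z')=F_x(z,z')/\operatorname{out}_x(z).$$
The walk is well defined. Indeed, a visited state $(i,S)$ with $i<n$ has $|S|\le i$. So some vertex $v$, in a block $V_a$ say, is missing from $S$, and the move $(i+1,v,S\cap V_a,S\setminus V_a)$ gives the state positive outflow. For states without outflow we set $\kappa(z,\cdot)=0$.

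The walk outputs the sequence $\pi$ of the vertices it adds, and its total gain is $h(\pi)$. Scaling $x$ does not change the walk.

**Lemma 4** *If $x$ is a probability distribution on $\mathcal E$ with positive entries, then the $x$-walk satisfies $\mathbb E\,h(\pi)\ge n\Phi(x)$.*

**Proof** We omit $x$ from the notation. Let $s=\operatorname{out}(z_0)$, let $q(z)$ be the probability that the walk visits $z$, and put
$$d_i=\sum_{z\text{ in layer }i}|s\,q(z)-\operatorname{out}(z)|\qquad(0\le i<n).$$
In layer $0$ only $z_0$ has outflow, so $d_0=0$. For an inner state $z'$ in layer $i$,
$$s\,q(z')-\operatorname{in}(z')=\sum_{z\text{ in layer }i-1}\bigl(s\,q(z)-\operatorname{out}(z)\bigr)\kappa(z,z').$$
The row sums of $\kappa$ are at most $1$. The triangle inequality therefore gives
$$d_i\le d_{i-1}+\sum_{z'\text{ in layer }i}|\operatorname{in}(z')-\operatorname{out}(z')|.$$
Hence $d_i\le\Delta$ for all $i<n$.

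Let $J=\mathbb E\,h(\pi)$ and $r(z)=\sum_{z'}\kappa(z,z')\operatorname{gain}(z,z')\in[0,1]$. Summing over the states in layers $0,\dots,n-1$, we obtain
$$sJ=\sum_zs\,q(z)r(z)\ge\sum_z\operatorname{out}(z)r(z)-n\Delta=\Gamma-n\Delta$$
and
$$sn=\sum_zs\,q(z)\le\sum_z\operatorname{out}(z)+n\Delta=1+n\Delta.$$
The second inequality says that $1/n\ge s-\Delta$. Since $0\le J\le n$, it follows that $J/n\ge sJ-\Delta J\ge\Gamma-2n\Delta$. ∎

### 3.2. Sampling Within a Block

We next show that about $\beta^{|V_a|}$ random subsets of $V_a$ suffice to estimate averages under any of the distributions $\mu_T$ with $T\subseteq V_a$. The way the subsets are drawn does not depend on $T$.

Fix a multiple $\tilde p$ of $1/n$ with $|\tilde p-p|\le1/n$. Let $\nu_a$ be the distribution of a random subset of $V_a$ that contains each element independently with probability $\tilde p$. For a constant $C$ chosen below, let $\Lambda_a$ be an integer between $\beta^{|V_a|}\exp(C\sqrt{b\ln n})$ and twice this number. Put $m_a=n^{10}\Lambda_a$.

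A *sample of $V_a$* consists of $m_a$ independent draws $X_1,\dots,X_{m_a}$ from $\nu_a$. For $T\subseteq V_a$ and $\varphi:2^T\to\mathbb R$, it gives the estimate
$$\operatorname{Est}(T,\varphi)=\frac1{m_a}\sum_{j:\,X_j\subseteq T}\omega_T(X_j)\varphi(X_j),
\qquad\omega_T(X)=\min\Bigl\{\frac{\mu_T(X)}{\nu_a(X)},\Lambda_a\Bigr\}.$$

**Lemma 5** *For a suitable constant $C$, every fixed $T\subseteq V_a$ and $\varphi:2^T\to[-5n,5n]$ satisfy*
$$\Pr\Bigl[\bigl|\operatorname{Est}(T,\varphi)-\mathbb E_{X\sim\mu_T}\varphi(X)\bigr|>n^{-3}\Bigr]\le\exp(-n).$$

**Proof** For $X\sim\mu_T$, the variable $\ln(\mu_T(X)/\nu_a(X))$ is a sum of independent terms $Y_u$, one for each $u\in V_a$. If $u\notin T$, then $Y_u=\ln\frac1{1-\tilde p}$. If $u\in T$, then $Y_u$ equals $\ln\frac\sigma{\tilde p}$ with probability $\sigma$ and $\ln\frac{1-\sigma}{1-\tilde p}$ otherwise.

All $|Y_u|$ are bounded by a constant $A$. As $\sigma=\rho+O(1/n)$ and $\tilde p=p+O(1/n)$, Lemma 2(1) gives $\mathbb EY_u=\ln\beta+O(1/n)$ in both cases. So $\ln\Lambda_a$ exceeds the mean of the sum by at least $\frac C2\sqrt{b\ln n}$. With $C=7A$, Hoeffding's inequality yields
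$$\Pr_{X\sim\mu_T}\bigl[\mu_T(X)>\Lambda_a\nu_a(X)\bigr]\le n^{-5}.$$
The expectation of the estimate is $\sum_{X\subseteq T}\min\{\mu_T(X),\Lambda_a\nu_a(X)\}\varphi(X)$. It therefore differs from $\mathbb E_{\mu_T}\varphi$ by at most $5n\cdot n^{-5}\le n^{-3}/2$.

The estimate is an average of $m_a$ independent terms, where a draw with $X_j\not\subseteq T$ contributes zero. Each term is within $10n\Lambda_a$ of its mean. Its variance is at most
$$25n^2\,\mathbb E_{\nu_a}\omega_T^2\le25n^2\Lambda_a\,\mathbb E_{\nu_a}\omega_T\le25n^2\Lambda_a.$$
By Bernstein's inequality, the estimate deviates from its expectation by $n^{-3}/2$ or more with probability at most
$$2\exp\Bigl(-\frac{m_an^{-6}/4}{54n^2\Lambda_a}\Bigr)=2\exp(-n^2/216)\le\exp(-n).\qquad∎$$

### 3.3. Approximation Algorithm for BNSL

By Lemmas 3 and 4, it is enough to maximise $\Phi$ approximately. The algorithm keeps a weight for each move. In each round it marks the states with too much or too little inflow. It then favours the moves that have a high gain or that reduce the imbalance.

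A *marking* is a function $y$ from states to $\{-1,0,1\}$ that vanishes in layers $0$ and $n$. For a move $e=(i,v,T,R)$ and a set $X\subseteq T$, write $S=R\cup X$ and define
$$\varphi_{e,y}(X)=\sigma h_v(S)+2n\Bigl(y(i-1,S)-(1-\sigma)\,y(i,S)-\sigma\,y(i,S\cup\{v\})\Bigr).\tag{1}$$
Then $|\varphi_{e,y}(X)|\le1+4n\le5n$. Set $\eta=n^{-5}$ and $\tau=n^9$.

**Algorithm 1**

1. For every round $t=1,\dots,\tau$ and every block, draw and store an independent sample of that block.
2. The samples *define* weight vectors $w^1,\dots,w^{\tau+1}$ as follows. These vectors are never computed in full. Let $w^1_e=1$ for all $e\in\mathcal E$. For $t=1,\dots,\tau$:
   - Let $y^t$ be the marking with $y^t(z)=\operatorname{sign}(\operatorname{in}_{w^t}(z)-\operatorname{out}_{w^t}(z))$ on inner states.
   - For each move $e=(i,v,T,R)$, take $\operatorname{Est}(T,\varphi_{e,y^t})$ on the round-$t$ sample of its block. Let $\hat g^t_e$ be the closest point of $[-5n,5n]$ to this estimate.
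   - Let $w^{t+1}_e=w^t_e(1+\eta\hat g^t_e)$.
3. For every $t\le\tau$, run $n^2$ independent $w^t$-walks. Compute the transition probabilities at each visited state by Lemma 8 below.
4. Convert the resulting sequences into DAGs by Lemma 1, and return the best one.

We analyse the quality of the solution first and the cost of Step 3 afterwards. All weights are positive. Let $x^t=w^t/\|w^t\|_1$, and let $g^t_e=\mathbb E_{X\sim\mu_T}\varphi_{e,y^t}(X)$ be the quantity that $\hat g^t_e$ estimates.

By (1), $g^t_e$ is the expectation of $\operatorname{gain}(z,z')+2n(y^t(z)-y^t(z'))$ over the transition $(z,z')$ produced by $e$. Hence every $x\in\mathbb R_{\ge0}^{\mathcal E}$ satisfies
$$\langle g^t,x\rangle=\Gamma(x)-2n\sum_{z\text{ inner}}y^t(z)\bigl(\operatorname{in}_x(z)-\operatorname{out}_x(z)\bigr).$$
The sum equals $\Delta(x^t)$ for $x=x^t$, because normalising $w^t$ changes no signs. It vanishes for $x=x^*$. This gives the following.

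**Observation 6** *For every $t\le\tau$, we have $\langle g^t,x^t\rangle=\Phi(x^t)$ and $\langle g^t,x^*\rangle=\Gamma(x^*)$.*

**Lemma 7** *With probability $1-2^{-\Omega(n)}$ over Step 1, some $t\le\tau$ satisfies $n\Phi(x^t)\ge(\rho+\frac1{2n})\mathrm{OPT}$.*

**Proof** The marking $y^t$ depends only on the samples of the rounds before $t$. After conditioning on those samples, Lemma 5 applies to each function $\varphi_{e,y^t}$. Moving an estimate into $[-5n,5n]$ cannot increase its error. By a union bound,
$$|\hat g^t_e-g^t_e|\le n^{-3}\quad\text{for all }t\le\tau\text{ and }e\in\mathcal E,\tag{2}$$
except with probability $\tau n^22^n\exp(-n)=2^{-\Omega(n)}$. Assume that (2) holds.

We now use the standard potential argument for multiplicative weights. Since $\|w^{t+1}\|_1=\|w^t\|_1(1+\eta\langle\hat g^t,x^t\rangle)$,
$$\ln\|w^{\tau+1}\|_1\le\ln|\mathcal E|+\eta\sum_t\langle\hat g^t,x^t\rangle.$$
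Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, every move $e$ satisfies
$$\ln\|w^{\tau+1}\|_1\ge\ln w^{\tau+1}_e\ge\eta\sum_t\hat g^t_e-25n^2\eta^2\tau.$$
Average the last inequality over $e\sim x^*$, combine it with the previous one, and divide by $\eta\tau=n^4$. As $\ln|\mathcal E|\le n$, this gives
$$\frac1\tau\sum_t\langle\hat g^t,x^t\rangle\ge\frac1\tau\sum_t\langle\hat g^t,x^*\rangle-26n^{-3}.$$
By (2), Observation 6 and Lemma 3,
$$\frac1\tau\sum_t\Phi(x^t)\ge\frac{\sigma\cdot\mathrm{OPT}}n-28n^{-3}.$$
So some $t$ has $n\Phi(x^t)\ge(\rho+\frac1n)\mathrm{OPT}-28n^{-2}$. The claim follows because $\mathrm{OPT}\ge1$ and $n\ge56$. ∎

The next lemma is the source of the saving in time. Although there are more than $2^n$ moves, the weights around one state depend only on a much smaller set of moves, and this set is closed under the updates of all rounds.

A *grid* is a family of the form
$$\mathcal G=\{S\subseteq V:S\cap V_a\in\mathcal C_a\text{ for all }a\},$$
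where $\emptyset\ne\mathcal C_a\subseteq2^{V_a}$ and $|\mathcal C_a|\le1+(b+1)\tau m_a$. Thus $|\mathcal C_a|\le\beta^{|V_a|}2^{O(\sqrt{b\log n})}$, and $|\mathcal G|\le\beta^n2^{O(\lambda)}$.

**Lemma 8** *Given the samples, a round $t\le\tau$ and a state $z$, all non-zero values $F_{w^t}(z,z')$ can be computed exactly in time $\beta^n2^{O(\lambda)}$ in the query model. The computation needs only the values $h_v(S)$ with $S$ in one grid, which is determined by $z$ and the samples.*

**Proof** Let $S_0$ be the set of the state $z$. Let $\mathcal C_a$ consist of $S_0\cap V_a$ and of all sets $X$ and $X\cup\{v\}$, where $v\in V_a$ and $X$ occurs in the sample of $V_a$ of some round. These families define a grid $\mathcal G$ that contains $S_0$.

Call a state *local* if its set is in $\mathcal G$. Call a move $(i,v,T,R)$ of block $V_a$ *local* if $R\cap V_{a'}\in\mathcal C_{a'}$ for all $a'\ne a$. There is no condition on $T$. There are at most $(n+1)|\mathcal G|$ local states and at most $n^22^b|\mathcal G|$ local moves. The following two facts hold in every round $j$.

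*(a) The weights $w^j$ of the local moves determine $y^j$ on the local states.* Suppose that a move $(i',v,T,R)$ of block $V_a$ can produce a transition that starts or ends at a local state $(i,S)$. Then $i'\in\{i,i+1\}$ and $R=S\setminus V_a$. There are at most $2n2^b$ such moves, and all of them are local. Each relevant transition probability has the explicit form $\sigma\mu_T(X)$ or $(1-\sigma)\mu_T(X)$. So all flow values into and out of $(i,S)$, and hence $y^j(i,S)$, can be computed in time $2^{O(b)}$.

*(b) The values of $y^j$ on the local states determine $\hat g^j$ on the local moves.* Let $e=(i,v,T,R)$ be a local move of block $V_a$. Its estimate evaluates (1) only at sets $X$ from a sample of $V_a$. For such $X$, both $R\cup X$ and $R\cup X\cup\{v\}$ lie in $\mathcal G$. So $\hat g^j_e$, and with it $w_e^{j+1}$, can be computed in time $m_an^{O(1)}=2^{O(b)}$, using $h_v$ only on $\mathcal G$.

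Starting from $w^1\equiv1$ and alternating (a) and (b), we obtain $w^t$ on all local moves. As $z$ is local, the computation in (a) then gives the required flow values. The total time is $\tau|\mathcal G|2^{O(b)}=\beta^n2^{O(\lambda)}$. ∎

Different calls of Lemma 8 use different grids. They nevertheless evaluate the same vectors $w^t$, because the samples are fixed in Step 1.

In the list model, scanning a list for each query would multiply the running time by $L$. The product structure of a grid allows a smaller factor.

**Lemma 9** *In the list model, the values $h_v(S)$ for all $v\in V$ and all $S$ in a given grid can be computed in time $L^{1-c}\beta^n2^{O(\lambda)}$.*

**Proof** Fix $v$, and let $B_j=V_1\cup\dots\cup V_j$ for $0\le j\le K$. Define
$$A_j[S,Z]=\max\{f_v(P):P\text{ is listed for }v,\ P\cap S=\emptyset,\ P\setminus B_j=Z\},$$
with $\max\emptyset=-\infty$. Here $S$ ranges over the subsets of $B_j$ with $S\cap V_a\in\mathcal C_a$ for all $a\le j$, and $Z$ ranges over the sets $P\setminus B_j$ with $P$ listed.

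The table $A_0$ is the input list, and $A_K[S,\emptyset]=h_v(S)$. To compute $A_j$, go through all entries $A_{j-1}[S,Z]$ and all $X\in\mathcal C_j$ disjoint from $Z$. Pass the value of the entry to $A_j[S\cup X,Z\setminus V_j]$, which keeps the maximum it receives. This costs $2^{O(b)}$ per entry.

Since $\min\{u,u'\}\le u^{1-c}(u')^c$ and $\beta=2^c$, the number of entries of $A_j$ is at most
$$\beta^{|B_j|}\,2^{O(\lambda)}\min\{L,2^{n-|B_j|}\}\le L^{1-c}\beta^n2^{O(\lambda)}.\qquad∎$$

We can now prove the main theorem.

**Theorem 10** *Fix a rational $\rho\in(0,1)$, and let $\beta=1+\rho(1-\rho)^{(1-\rho)/\rho}$ and $c=\log_2\beta<\rho$. For non-negative local scores, Algorithm 1 returns a DAG of score at least $\rho\cdot\mathrm{OPT}$ with probability $1-2^{-\Omega(n)}$. Its running time is*
$$\beta^n\,2^{O(n^{2/3}\sqrt{\log n})}$$
*in the query model, and $L^{1-c}$ times this bound in the list model.*

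**Proof** **Approximation ratio.** Condition on samples for which the conclusion of Lemma 7 holds, and let $t$ be the round it provides. By Lemma 4, the $w^t$-walk has $\mathbb E\,h(\pi)\ge(\rho+\frac1{2n})\mathrm{OPT}$. As $h(\pi)\le\mathrm{OPT}$ always holds, the walk achieves $h(\pi)\ge\rho\cdot\mathrm{OPT}$ with probability at least $\frac1{2n}$. The probability that all $n^2$ walks of round $t$ fail is at most $\exp(-n/2)$. By Lemma 1, a successful walk gives a DAG of the required score.

**Running time.** Step 1 takes time $2^{O(b)}$. Step 3 makes $\tau n^3$ calls of Lemma 8, each of cost $\beta^n2^{O(\lambda)}$. In the list model, we precede each call by an application of Lemma 9. The scaling of the scores and Step 4 use polynomially many further queries. In the list model these take time $O^*(L)$, and $L\le L^{1-c}\beta^n$ because $L\le2^n$. ∎

For exponentially long lists, we combine Theorem 10 with the idea of Kundu et al. (2024) of optimising only a subset of the vertices.

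**Corollary 11** *For every constant $0\le\gamma<\rho$ there is an $\varepsilon>0$ such that, on instances with $L\le2^{\gamma n}$, ratio $\rho$ can be achieved with probability $1-2^{-\Omega(n)}$ in time $O(2^{(\rho-\varepsilon)n})$.*

**Proof** Choose a rational $\theta\in(\rho,1)$. Arrange the vertices on a cycle and consider the $n$ intervals $W$ of length $\lceil\rho n/\theta\rceil$. For each of them, define an instance on $W$ by
$$f^W_v(Z)=\max\{f_v(P):P\cap W=Z\}.$$
Its lists have length at most $L$ and can be built in time $O^*(L)$. A DAG for this instance extends to a DAG on $V$ with at least the same score: use the maximising sets $P$, and give no parents to the vertices outside $W$.

If $D$ is an optimal DAG on $V$, the subgraph induced by $W$ has $f^W$-score at least $\sum_{v\in W}f_v(Pa_v^D)$. Each vertex lies in at least a fraction $\rho/\theta$ of the intervals. So one of the instances has optimum at least $(\rho/\theta)\mathrm{OPT}$. Applying Theorem 10 with ratio $\theta$ to all of them therefore gives ratio $\rho$.

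With $d=1-c(\theta)$, the total time is $2^{\xi n+o(n)}$, where
$$\xi=\gamma d+(1-d)\frac\rho\theta\le\frac\rho\theta-d(\rho-\gamma).$$
Write $\theta=1-u$ and let $u\to0$. Then $\rho/\theta=\rho+O(u)$, while
$$\beta(\theta)=1+(1-u)u^{u/(1-u)}=2-(1+o(1))\,u\ln(1/u).$$
Thus $d/u\to\infty$, and $\xi<\rho$ for a sufficiently small constant $u$. ∎

## 4. A Matching Lower Bound in the Query Model

In this section we show that the base in Theorem 10 cannot be lowered in the query model. We hide a set $T$ whose vertices can all score if they are placed last. Every sufficiently small set of vertices can also score when placed last, so only a large subset of $T$ reveals anything.

**Theorem 12** *Suppose that a randomised algorithm in the query model makes at most $N$ queries and achieves ratio $\rho$ with probability at least $1/2$ on every instance with $n$ vertices and scores in $\{0,1\}$. Then $N=\Omega(\beta^n)$.*

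**Proof** Let $r=\lfloor pn/\rho\rfloor$ and $s=\lceil\rho r\rceil$. For a parent set $P$, write $\bar P=V\setminus P$. We define an instance $f^0$, and an instance $f^T$ for each $T\subseteq V$ of size $r$, with scores in $\{0,1\}$:
$$f^0_v(P)=1\iff|\bar P|<s,\qquad\qquad f^T_v(P)=1\iff|\bar P|<s\ \text{ or }\ \bar P\subseteq T.$$
These scores are non-decreasing in $P$. So in all the instances we may answer a query $(v,S)$ with the set $P=V\setminus(S\cup\{v\})$ and its score.

In any DAG, the $j$-th vertex from the end of a topological order has a parent set $P$ with $|\bar P|\ge j$. Hence every DAG has $f^0$-score at most $s-1<\rho r$. The optimum of $f^T$ is at least $r$, as one sees by giving every vertex of $T$ the parent set $V\setminus T$ and the other vertices no parents.

Say that $P$ *reveals* $T$ if $|\bar P|\ge s$ and $\bar P\subseteq T$. These are exactly the parent sets on which $f^0$ and $f^T$ differ. For a uniformly random $T$, a fixed $P$ reveals $T$ with probability at most $\binom rs/\binom ns$.

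Fix the random choices of the algorithm and run it on $f^0$. The answers and the output DAG contain at most $N+n$ parent sets, and these do not depend on $T$. If none of them reveals $T$, then the run on $f^T$ is identical and its output has $f^T$-score below $\rho r$. Averaging over $T$ and over the random choices gives
$$\frac12\le(N+n)\binom rs\Big/\binom ns.$$
Finally, $s=pn+O(1)$ and $s=\rho r+O(1)$. By Stirling's formula and Lemma 2(2),
$$\binom ns\Big/\binom rs=\Theta\bigl(2^{nH(p)-(p/\rho)nH(\rho)}\bigr)=\Theta(\beta^n).\qquad∎$$

## 5. Conclusion

We have shown that Bayesian network structure learning with arbitrary parent sets has a $\rho$-approximation running in time $(1+\rho(1-\rho)^{(1-\rho)/\rho})^{n+o(n)}$, given either best-parent-set queries or lists of subexponential length. This improves the bound $2^{\rho n}$ for every fixed $\rho\in(0,1)$, and the base is optimal in the query model. Two questions remain open. One is whether a deterministic algorithm can achieve the same running time. The other is whether a smaller base is possible for explicit lists of polynomial length with unrestricted parent sets.
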